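# Optimal collusion via convex optimization: repeated Cournot games with overlapping marginal costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collusion without side payments among any number of Cournot firms in any number of markets, with affine demands and separable convex quadratic costs. We assume that capacities admit the monopoly outputs, and that in each market every firm's marginal cost at the static equilibrium is at least every firm's marginal cost at zero output. For every discount factor, the payoffs dominated by pure subgame perfect equilibria then form a convex set, so the Nash bargaining payoffs are unique. For prescribed punishments, such as Nash reversion, second-order cone programs bound the optimum over all equilibrium paths from above and below with a geometrically vanishing gap. An exact equilibrium within a factor $1-\epsilon$ of this optimum is computable in time polynomial in the input length, $\log(1/\epsilon)$ and $1/(1-\delta)$, where $\delta$ is the discount factor. If cost intercepts are common within each market and firms can publicly burn money, the same holds over all subgame perfect equilibria. Finally, in the symmetric linear duopoly where monopoly cannot be sustained, optimal pure equilibrium paths fail to converge for all but countably many welfare weights.

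## 1. Introduction

Firms that meet repeatedly can sustain many outcomes besides the static Nash equilibrium, and asymmetric firms disagree about which to choose. Building on [10], Harrington, Hobbs, Pang, Liu and Roch [11] make the selection by solving

$$\max_{q\in\Omega_\delta}\ \prod_{f\in\mathcal F}\big(\pi_f(q)-\pi_f^{\rm N}\big),\tag{1}$$

where $\pi_f^{\rm N}$ is firm $f$'s static Nash profit and $\Omega_\delta$ is the set of constant quantity vectors sustained by Nash reversion. They prove that (1) is convex for one market with linear costs, under a condition on capacities, and leave the case of several markets open. In that case their lower bounding procedure finds Karush-Kuhn-Tucker (KKT) points, and their upper bounding procedure has nonconvex subproblems.

Behind (1) lies a larger problem, since firms need neither keep quantities constant nor punish by Nash reversion. Selecting among all equilibria involves infinitely many nonconvex constraints. In general repeated games, the set of equilibrium payoffs can be nonconvex even for discount factors near one [22].

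We show that both problems have a hidden convex structure for a class of asymmetric oligopolies. Demands are affine, costs are separable and quadratic, capacities are ample, and the marginal cost curves in each market overlap in the sense of (A2) below. Firms may differ arbitrarily in size, as in the merger model of Perry and Porter [19], and in the markets they serve, as in the theory of multimarket contact [6]. For this class and every discount factor, we prove the following.

- The payoffs dominated by pure subgame perfect equilibria form a convex set (Theorem 1).
- Problem (1) is equivalent to a second-order cone program and its KKT points are global solutions, although $\Omega_\delta$ can be nonconvex (Theorem 2).
- For prescribed punishments, optimization over all equilibrium paths takes time polynomial in the input length, the number of accurate digits and $1/(1-\delta)$ (Theorems 3 and 5).
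- With common cost intercepts and observable money burning, the punishments can be optimized within the same time bound (Theorems 4 and 5).

The class excludes unequal constant marginal costs within a market and binding capacities, so it does not cover the test problems of [11].

Abreu [1] determined the optimal symmetric equilibria of symmetric Cournot games. Vasconcelos [21] studied firms of unequal size in one market under structured strategies, and Miklós-Thal [18] treated asymmetric price competition. Liu and Hobbs [15] extended (1) to transmission networks. Maymin [17] gives hardness results for collusion in a different model with uncertain demand.

General algorithms rest on the operator of Abreu, Pearce and Stacchetti [3]. The inner and outer approximations of [12] assume public randomization and work with polytopes whose dimension is the number of players. The method of [4] is for two players with finitely many actions, and that of [8] requires transfers. We know of no earlier polynomial-time method for the equilibrium frontier of an asymmetric Cournot oligopoly with many firms and no transfers.

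Our reformulation is in the spirit of exact relaxations of quadratic programs [5, 13]. The convergence proof uses strict subhomogeneity, an idea from Krasnosel'skii's theory of concave operators [14].

Section 2 gives a convex description of the single-period game. Sections 3 and 4 apply it to the repeated game and to (1), and Section 5 develops the bounding procedures. Section 6 shows that optimal paths need not settle down, even in the simplest duopoly.

## 2. The single-period game

### 2.1. Payoffs and assumptions

Let $\mathcal F$ be a set of $F$ firms. Each of finitely many markets $i$ is served by a nonempty set $\mathcal F_i\subseteq\mathcal F$, and $D\equiv\max_i|\mathcal F_i|$. Firm $f\in\mathcal F_i$ sells $q_{fi}\in[0,{\rm CAP}_{fi}]$, and $X$ is the product of these intervals. With $Q_i\equiv\sum_f q_{fi}$, the profit of $f$ is

$$\pi_f(q)\equiv\sum_{i:\,f\in\mathcal F_i}\big[(\alpha_i-\beta_iQ_i)\,q_{fi}-c_{fi}q_{fi}-\gamma_{fi}q_{fi}^2\big],\qquad \beta_i>0,\ \gamma_{fi}\ge0 .$$

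The game has a smooth strictly concave potential, hence a unique Nash equilibrium, which we denote by $n$. Put $b_{fi}\equiv\beta_i+\gamma_{fi}$. The following assumptions hold throughout.

**(A1)** Every firm has a rival in some market. For $f\in\mathcal F_i$, $\alpha_i>c_{fi}$ and ${\rm CAP}_{fi}$ is at least the monopoly output $(\alpha_i-c_{fi})/(2b_{fi})$.

**(A2)** For all $f,j\in\mathcal F_i$, $\ c_{fi}+2\gamma_{fi}n_{fi}\ge c_{ji}$.

Assumption (A2) says that, at the static equilibrium, no firm's last unit is cheaper than a rival's first unit. It holds for arbitrary $\gamma_{fi}\geq 0$ under *common intercepts*, meaning that $c_{fi}$ does not depend on $f$. It also allows unequal intercepts when marginal costs increase.

Let $\pi_f^*(q)$ be the profit from a best reply to $q_{-f}$. Define

$$g_f\equiv\pi_f-\pi_f^{\rm N},\qquad h_f\equiv\pi_f^*-\pi_f^{\rm N},\qquad r_f\equiv h_f-g_f\ge0 .$$

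We call $g_f$ the *gain* and $r_f$ the *temptation* of firm $f$. These functions are sums over markets. When working in one market, we drop the index $i$ and use the same symbols for that market's terms.

In one market, let $Q_{-f}\equiv Q-q_f$, $z_f\equiv(\alpha-c_f-\beta Q_{-f})/(2b_f)$ and $e_f\equiv q_f-z_f$. By (A1) the best reply is $z_f^+=\max(z_f,0)$, and

$$\pi_f=b_f(z_f^2-e_f^2),\qquad \pi_f^*=b_f(z_f^+)^2 .\tag{2}$$

The derivatives in a direction $\dot q$ are

$$\dot\pi_f=-2b_fe_f\,\dot q_f-\beta q_f\,\dot Q_{-f},\qquad \dot r_f=2b_fe_f\,\dot q_f+\beta(q_f-z_f^+)\,\dot Q_{-f}.\tag{3}$$

Let $\bar c\equiv\max_f c_f$, and call $m(q)\equiv\alpha-\bar c-\beta Q$ the *margin*. By (A2) there is $k_f\in[0,n_f]$ with $c_f+2\gamma_fk_f=\bar c$; we take $k_f=0$ if $\gamma_f=0$. Then

$$\pi_f=mq_f-\gamma_f(q_f-k_f)^2+\gamma_fk_f^2,\qquad 2b_fz_f=m+2\gamma_fk_f+\beta q_f .\tag{4}$$

**Proposition 1.** *In each market the following statements hold.*

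(a) *$n_f=z_f(n)>0$, $m(n)>0$, and $m(q)\le(D+1)\,m(n)$ on $X$.*

(b) *If $m(q)\ge0$, then $b_fz_f(q)\ge\gamma_fk_f\geq 0$ and $r_f(q)=b_fe_f(q)^2$.*

(c) *If $m(q)\le0$, then $\pi_f(q)<\pi_f(n)$.*

*Proof.* Some $n_f$ is positive by (A1). For any such firm, $n_f=z_f(n)$, and (4) gives $m(n)=\beta n_f+2\gamma_f(n_f-k_f)\ge\beta n_f>0$. By (4) again, every $z_j(n)$ is positive, so the inequality holds for all firms. Hence $m(q)\le m(0)=m(n)+\beta\sum_fn_f\le(D+1)m(n)$. Part (b) follows from (2) and (4). In (c), $\pi_f(q)\le\gamma_fk_f^2<b_fn_f^2=\pi_f(n)$. □

Let $X^+$ be the polytope of vectors in $X$ whose margins are all nonnegative. On $X^+$, the functions $h_f$ and $r_f$ are convex quadratics. The gains $g_f$ need not be concave there.

### 2.2. A convex description

In one market, consider pairs $\xi=(x,y)$, where $x$ has one component per firm and $y$ is a scalar. For an affine function $\ell(q)=\ell_0+\ell_1^Tq$, write $\ell[\xi]\equiv\ell_0y+\ell_1^Tx$. Define

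$$Y\equiv\{\xi:\ y\ge0,\ \ 0\le x_f\le y\,{\rm CAP}_f\ \ \forall f,\ \ y^2\le m[\xi]\},$$

$$\hat\pi_f(\xi)\equiv x_f+\gamma_fk_f^2-\gamma_f\frac{(x_f-k_fy)^2}{m[\xi]},\qquad \hat r_f(\xi)\equiv b_f\frac{e_f[\xi]^2}{m[\xi]} .$$

On $Y$ the denominator vanishes only at the origin, where we read $0/0$ as $0$. The set $Y$ is compact and convex, $\hat\pi_f$ is concave, and $\hat r_f$ is convex. All three have second-order cone representations.

The *lift* of a vector $q$ with $m(q)>0$ is $(m(q)q,\,m(q))\in Y$. Conversely, from a nonzero $\xi\in Y$ we *recover* the feasible output vector

$$\bar q(\xi)\equiv\eta\,\frac xy+(1-\eta)\,n,\qquad \eta\equiv\frac y{\sqrt{m[\xi]}}\in(0,1].\tag{5}$$

At the origin, put $\eta=0$ and $\bar q=n$.

**Proposition 2.** (a) *If $\xi$ is the lift of $q$, then $\bar q(\xi)=q$, $\hat\pi_f(\xi)=\pi_f(q)$ and $\hat r_f(\xi)=r_f(q)$.*

(b) *For every $\xi\in Y$,*

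$$\pi_f(\bar q(\xi))\ge\hat\pi_f(\xi)+\beta(1-\eta)^2n_f^2,\qquad r_f(\bar q(\xi))=\hat r_f(\xi).$$

*Proof.* For a lift, $\ell[\xi]=m(q)\ell(q)$ for every affine $\ell$, which gives (a).

Part (b) is immediate at the origin. Otherwise let $q'=x/y$. Then $\eta^2m(q')q'=x$ and $\eta^2\ell(q')^2=\ell[\xi]^2/m[\xi]$, so

$$\hat\pi_f(\xi)=\eta^2\pi_f(q')+(1-\eta^2)\gamma_fk_f^2,\qquad \hat r_f(\xi)=\eta^2b_fe_f(q')^2 .$$

Both $q'$ and $\bar q$ have positive margin, and $e_f(\bar q)=\eta e_f(q')$ because $e_f(n)=0$. This proves the assertion about $r_f$. By (2), Proposition 1(b) and $n_f\ge k_f$,

$$\begin{aligned}\pi_f(\bar q)-\eta^2\pi_f(q')&=2\eta(1-\eta)\,b_fz_f(q')\,n_f+(1-\eta)^2b_fn_f^2\\&\ge(1-\eta^2)\gamma_fk_f^2+\beta(1-\eta)^2n_f^2 .\qquad\square\end{aligned}$$

From now on $Y$ denotes the product over markets, $\hat\pi_f$ and $\hat r_f$ are summed over markets, and $\hat g\equiv\hat\pi-\pi^{\rm N}$. The attainable pairs of gains and temptations form the set

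$$S\equiv\{(u,\rho)\in\Re^F\times\Re^F:\ u\le g(q),\ \rho\ge r(q)\ \text{ for some }q\in X\}.$$

Put $H\equiv(D+1)^2$ and $\theta\equiv H/(H+1)$. Part (b) below says that moving toward the Nash equilibrium can reduce temptations strictly faster than gains.

**Proposition 3.** (a) *$S=\{(u,\rho):u\le\hat g(\xi),\ \rho\ge\hat r(\xi)\text{ for some }\xi\in Y\}$. In particular, $S$ is convex.*

(b) *If $(u,\rho)\in S$ and $s\ge0$, then $\big(u/(1+\theta s),\ \rho/(1+s)\big)\in S$.*

*Proof.* By Proposition 1(c), replacing $q$ by $n$ in a market with nonpositive margin raises the gains and removes the temptations there. So vectors with positive margins suffice to define $S$, and (a) follows from Proposition 2.

For (b), take such a vector $q$ for $(u,\rho)$. Let $\tau=1/(1+\theta s)$, and let $\xi$ combine the lifts of $q$ and $n$ with weights $\tau$ and $1-\tau$. Concavity gives $\hat g(\xi)\ge\tau u$. In each market, $e_f[\xi]=\tau m(q)e_f(q)$ and

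$$m[\xi]=\tau m(q)^2+(1-\tau)m(n)^2\ge m(q)^2\big(\tau+(1-\tau)/H\big).$$

Therefore

$$\hat r_f(\xi)\le\frac{\tau^2\,r_f(q)}{\tau+(1-\tau)/H}=\frac{r_f(q)}{(1+\theta s)(1+\theta s/H)}\le\frac{\rho_f}{1+s}.\qquad\square$$

Assumption (A2) cannot simply be dropped, by a classical observation [7, 20]. Take one market and two firms with different constant marginal costs and monopoly profits $\Pi_1,\Pi_2$. When both produce, $\pi_f\le(q_f/Q)\Pi_f$, and equality cannot hold for both. Hence no output vector gives at least $(\Pi_1/2,\Pi_2/2)$, and $S$ is not convex.

## 3. The family of sustainable sets

### 3.1. Sustainable paths

The game is repeated at dates $t=0,1,\dots$, with observed outputs and discount factor $\delta\in(0,1)$. A path $(q^t)$ has discounted gains $W^t\equiv\sum_{s\ge t}\delta^{s-t}g(q^s)$. Given $w\in\Re^F_+$, call the path *$w$-sustainable* if

$$r(q^t)\le\delta\,(W^{t+1}+w)\qquad\forall t .\tag{6}$$

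This says that no firm $f$ wishes to deviate if deviating leads to the continuation gain $-w_f$. Let

$$\mathcal E(w)\equiv\{V:\ V\le W^0\text{ for some }w\text{-sustainable path}\}.$$

Nash reversion is the case $w=0$, whose constant sustainable paths form

$$\Omega_\delta=\{q\in X:(1-\delta)\,r(q)\le\delta\, g(q)\}.$$

The full equilibrium set is also of this form. By Abreu's theorem [2] for compact action sets and continuous payoffs, each firm has a lowest gain $-w_f^*\le0$ among pure subgame perfect equilibria. Moreover, the outcomes of these equilibria are exactly the $w^*$-sustainable paths.

### 3.2. An explicit Pareto improvement

As in [11, Corollary 1], we scale down the Nash quantities. Let $\Pi_f\equiv\pi_f^*(0)$ be the monopoly profit of $f$, and let $A_f\equiv\sum_i\beta_in_{fi}\sum_{j\ne f}n_{ji}>0$. For $\kappa\in[0,1]$,

$$r_f((1-\kappa)n)=\kappa^2\Pi_f,\qquad h_f((1-\kappa)n)\ge\kappa A_f,$$

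the latter because $f$ can reply with $n_f$. In particular $A_f\le\Pi_f$.

Choose $\kappa=(\delta/2)\min_fA_f/\Pi_f$, and put

$$q^\circ\equiv(1-\kappa)n,\qquad W^-\equiv\frac{g(q^\circ)}{1-\delta},\qquad W^+\equiv\frac{\Pi}{1-\delta}.$$

Then $r(q^\circ)\le(\delta/2)h(q^\circ)$, whence $g(q^\circ)\geq h(q^\circ)/2$ and

$$W^->0,\qquad r(q^\circ)<\delta W^- .\tag{7}$$

Every path satisfies $W^t\le W^+$.

### 3.3. Convexity

A *randomized equilibrium* is a subgame perfect equilibrium in measurable behavior strategies, with a public random signal at the start of each period.

**Theorem 1.** *Under (A1) and (A2), the following statements hold for every $\delta\in(0,1)$ and $w\ge0$.*

(a) *$\mathcal E(w)$ is closed and convex, and $\prod_fV_f$ has a unique maximizer on $\mathcal E(w)\cap\Re^F_+$.*

(b) *All $w$-sustainable paths that attain a given Pareto-maximal point of $\mathcal E(w)$ have the same prices at every date.*

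(c) *If a randomized equilibrium has continuation gains at least $-w$ after every history, then its expected gain lies in $\mathcal E(w)$.*

*Proof.* The sustainable paths form a compact set in the product topology, so $\mathcal E(w)$ is closed.

Take a convex combination, date by date, of the pairs $(g(q^t),r(q^t))$ along two sustainable paths. By Proposition 3(a), some path has gains at least as large and temptations at least as small at every date. This path satisfies (6), which proves convexity. Uniqueness follows from (7) and the strict concavity of $\sum_f\log V_f$.

In (b), all margins are positive by Proposition 1(c). Suppose that two such paths have different margins in some market at some date. The midpoint of their lifts has $\eta<1$ there. By Proposition 2(b), the recovered path is sustainable and Pareto superior, a contradiction.

For (c), condition on the history and the signal at date $t$. The firms' outputs are then independent; let $\tilde q$ be their mean and $u^t$ the expected current gain. Since $\pi_f$ is concave in $q_f$ and affine in $q_{-f}$, we have $u^t\le g(\tilde q)$, and a best reply to $\tilde q$ gains $h_f(\tilde q)$ in expectation. Thus $\rho^t\equiv h(\tilde q)-u^t\ge r(\tilde q)$. Equilibrium requires $\rho^t\le\delta(\tilde W^{t+1}+w)$, where $\tilde W^{t+1}$ is the conditional expected continuation gain.

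Since $S$ is convex, $(\mathbb Eu^t,\mathbb E\rho^t)\in S$. Choose $q^t$ with $g(q^t)\ge\mathbb Eu^t$ and $r(q^t)\le\mathbb E\rho^t$. This deterministic path satisfies (6) and dominates the expected gain. □

## 4. The stationary collusive problem

Before solving (1), we note that $\Omega_\delta$ can be nonconvex. Take two firms and two markets, with $\alpha-c=\beta={\rm CAP}=1$, $\gamma=0$ and $\delta=9/10$, so that $\pi_f^{\rm N}=2/9$. Let firm 1 sell $1/2$ in one market and firm 2 sell $5/8$ in the other. The profits are $(1/4,15/64)$ and the best-reply profits are $(73/256,5/16)$, so this vector lies in $\Omega_\delta$. The same holds with the markets exchanged. At the midpoint, firm 1 earns $7/32<2/9$, so the midpoint is not in $\Omega_\delta$.

**Theorem 2.** *Under (A1) and (A2), the recovery map (5) takes solutions of the second-order cone program*

$$\text{maximize }\Big(\prod_f u_f\Big)^{1/F}\quad\text{subject to}\quad \xi\in Y,\quad u\le\hat g(\xi),\quad(1-\delta)\hat r(\xi)\le\delta u\tag{8}$$

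*to global solutions of (1). Moreover, every KKT point of the logarithmic form of (1) is a global solution.*

*Proof.* The first assertion follows from Propositions 2 and 3(a).

Let $q$ be a KKT point, so that $g(q)>0$. Let $\nu\ge0$ be the multipliers of $\delta g-(1-\delta)r\ge0$, and define

$$L(\cdot)\equiv\sum_f\Big(\frac1{g_f(q)}+\delta\nu_f\Big)g_f(\cdot)-(1-\delta)\sum_f\nu_fr_f(\cdot).$$

Then $L(q)=F$, and $L$ has no feasible direction in $X$ with positive derivative at $q$.

Suppose that $m(q)\le0$ in some market. There some firm has $q_f>n_f$, and (4) gives $2b_fe_f\ge\beta q_f>0$. Define a feasible direction in this market as follows:

- $\dot q_j=\beta/(2b_j-\beta)$ if $e_j<0$;
- $\dot q_j=0$ for the other $j\ne f$;
- $\dot q_f=-1-\dot Q_{-f}$, so that $\dot Q=-1$.

By (3), firms of the first kind have $\dot\pi_j=2b_jz_j\dot q_j>0$ and $\dot r_j=0$. Those of the second kind have $\dot\pi_j\ge0\ge\dot r_j$. Firm $f$ has $\dot\pi_f\ge2b_fe_f$ and $\dot r_f\le-2b_fe_f$. Hence $\dot L>0$, a contradiction. So all margins of $q$ are positive.

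Let $q'\in X$ have positive margins. Let $q(\tau)$ be recovered from the combination of the lifts of $q$ and $q'$ with weights $1-\tau$ and $\tau$. This is a smooth curve in $X$ with $q(0)=q$, and

$$L(q(\tau))\ge(1-\tau)L(q)+\tau L(q').$$

Differentiating at $\tau=0$ gives $L(q')\le L(q)$. By Proposition 1(c), $q$ therefore maximizes $L$ on all of $X$.

For $q'\in\Omega_\delta$ we obtain $\sum_fg_f(q')/g_f(q)\le L(q')\le F$. The inequality of arithmetic and geometric means completes the proof. □

In particular, when marginal costs are constant and (A1) and (A2) hold, the KKT points delivered by [11, Proposition 8] are globally optimal.

## 5. Bounding procedures

We now optimize over infinite paths. The objective $\Phi(V)$ is either the bargaining objective $(\prod_fV_f)^{1/F}$ on $V\ge0$, or $\lambda^TV$ with $0\ne\lambda\ge0$. Both are concave, nondecreasing and positively homogeneous.

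### 5.1. Prescribed punishments

For a horizon $T$, let $K_T^\pm(w)$ be the set of vectors $V^0$ for which the following system has a solution:

$$\begin{aligned}&\xi^t\in Y,\qquad V^t\le\hat g(\xi^t)+\delta V^{t+1},\qquad \hat r(\xi^t)\le\delta(V^{t+1}+w)\qquad(0\le t<T),\\&V^T\le W^\pm .\end{aligned}\tag{9}$$

This is a second-order cone system of size $O(T\sum_i|\mathcal F_i|)$, and it is jointly convex in its variables and $w$.

For $w\geq0$, a solution of the lower system yields the path

$$\bar q(\xi^0),\ \dots,\ \bar q(\xi^{T-1}),\ q^\circ,\ q^\circ,\ \dots\tag{10}$$

By Proposition 2(b) and backward induction, its gains satisfy $W^t\ge V^t$ for $t\le T$. Together with (7), this shows that it is $w$-sustainable.

Put

$$s_T\equiv\Big(1-\frac{1-\delta}{H+1}\Big)^T\max_f\frac{W_f^+}{W_f^-}.$$

**Theorem 3.** *Under (A1) and (A2), for all $w\ge0$ and $T\ge0$,*

$$K_T^-(w)\ \subseteq\ \mathcal E(w)\ \subseteq\ K_T^+(w)\ \subseteq\ (1+s_T)\,K_T^-(w).$$

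*Hence the maxima of $\Phi$ over $K_T^-(w)$ and $K_T^+(w)$ bracket its maximum over $\mathcal E(w)$, and their ratio is at most $1+s_T$.*

*Proof.* Consider the following form of the operator of [3]:

$$B(K)\equiv\{u+\delta W:\ (u,\rho)\in S,\ W\in K,\ \rho\le\delta(W+w)\}.$$

It is monotone, $B(\mathcal E(w))=\mathcal E(w)$, and $K_{T+1}^\pm=B(K_T^\pm)$. Since $K_0^-\subseteq\mathcal E(w)\subseteq K_0^+$, the first two inclusions follow. By (7), $K_0^-\subseteq K_1^-$, so the sets $K_T^-$ increase with $T$.

The last inclusion holds for $T=0$. Assume it for $T$, write $s=s_T$, and take $V=u+\delta W\in B(K_T^+)$ with its associated $\rho$. Then

$$W'\equiv W/(1+s)\in K_T^-\subseteq K_{T+1}^- .$$

Since $w\ge0$, we have $\rho/(1+s)\le\delta(W'+w)$. Proposition 3(b) therefore gives

$$V'\equiv\frac u{1+\theta s}+\delta W'\in K_{T+1}^- .$$

Now $V=(1+\theta s)V'+\delta(1-\theta)s\,W'$. The two coefficients are nonnegative, and their sum is

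$$1+s\,[1-(1-\delta)(1-\theta)]=1+s_{T+1}.$$

Convexity of $K_{T+1}^-$ completes the induction. □

### 5.2. Optimal punishments

In this subsection we assume common intercepts and allow *money burning*. That is, together with its outputs, firm $f$ chooses an observed amount in $[0,W_f^+]$ that is deducted from its profit and paid to nobody. Theorem 1(c) still holds, with $u^t$ taken net of burning.

**Proposition 4.** *With common intercepts, for every $q\in X$ and every firm $f$ there is $q'\in X^+$ with $h_f(q')=h_f(q)$ and $r(q')\le r(q)$. Consequently, the set*

$$S_f\equiv\{(a,\rho):a\ge h_f(q),\ \rho\ge r(q)\text{ for some }q\in X\}$$

*is convex.*

*Proof.* In each market with negative margin, reduce first the output of $f$, if it is present, and then the other outputs, stopping when $m=0$. Throughout, (4) gives $z_j\le q_j/2$ for all $j$, so by (3) no temptation increases.

Reducing $q_f$ does not affect $\pi_f^*$. Once $q_f=0$, we have $z_f\le0$, so $\pi_f^*$ stays zero in this market. Convexity follows because $h_f$ and $r$ are convex on $X^+$. □

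As in [1, 4, 8], we measure a punishment by the punished firm's best-reply profit in its first period. Let $\Phi_T^\pm$ be the values of the following second-order cone programs, in which $w$ is a variable:

$$\begin{aligned}\text{maximize}\quad&\Phi(V)\\ \text{subject to}\quad&V\in K_T^\pm(w),\\ \text{and, for all } f,\quad&U^f\in K_T^\pm(w),\qquad p^f\in X^+,\\ &h_f(p^f)\le-(1-\delta)w_f,\qquad r(p^f)\le\delta(U^f+w).\end{aligned}\tag{11}$$

Here $p^f$ is the output vector that opens the punishment of $f$, and $U^f$ bounds the subsequent gain from below. A negative $w_f$ can be raised to zero, with $p^f$ replaced by $n$, without loss of feasibility. We may therefore take $w\ge0$.

**Theorem 4.** *Assume (A1), common intercepts and money burning. Let $\Phi^*$ be the supremum of $\Phi$ over all randomized equilibria. Every feasible point of the lower program (11) yields a pure subgame perfect equilibrium with gain at least $V$, and*

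$$\Phi_T^-\le\Phi^*\le\Phi_T^+\le(1+s_T)^2\,\Phi_T^- .$$

*Proof. First inequality.* By (10), there are $w$-sustainable paths with gains at least $V$ and with gains $\bar U^f\ge U^f$. Play starts on the first of these. Any unilateral deviation by $f$ starts its punishment, which consists of $p^f$ followed by the path for $\bar U^f$. In the first period of this punishment, $f$ burns

$$\big(g_f(p^f)+\delta\bar U^f_f+w_f\big)^+ .$$

This amount is at most $W_f^+$, because $g_f\le\Pi_f-\pi_f^{\rm N}$ and $(1-\delta)w_f\le\pi_f^{\rm N}$. The punishment gives $f$ a gain of at most $-w_f$.

If the amount burned is positive, compliance gives $f$ exactly $-w_f$, while a deviation gives at most $h_f(p^f)-\delta w_f\le-w_f$. Every other one-period deviation is deterred by (6) or by the last constraint in (11). The one-shot deviation principle gives subgame perfection.

*Second inequality.* Let $-w_f$ be the infimum of $f$'s gain over randomized equilibria. It is finite and nonpositive. By Theorem 1(c), all equilibrium gains lie in $\mathcal E(w)\subseteq K_T^+(w)$.

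Fix $f$ and $\sigma>0$, and take an equilibrium that gives $f$ at most $-w_f+\sigma$. Let $\tilde q$ be the mean initial output given the signal, and let $U^f\in\mathcal E(w)$ be the expected continuation gain. The deviations used in the proof of Theorem 1(c) give

$$\mathbb E\,h_f(\tilde q)\le-(1-\delta)w_f+\sigma,\qquad \mathbb E\,r(\tilde q)\le\delta(U^f+w).$$

By Proposition 4, a deterministic $p^f\in X^+$ satisfies the same inequalities. Since $-w\le U^f\le W^+$ and $\mathcal E(w)$ is closed, we may let $\sigma\to0$ along a subsequence. Thus every equilibrium gain is feasible in the upper program.

*Third inequality.* Take a feasible point of the upper program with $w\geq 0$, and let $\tau=1/(1+s_T)$. Theorem 3 gives $\tau V\in K_T^-(w)$. Since $0\in K_T^-(0)$, joint convexity gives $\tau^2V\in K_T^-(\tau w)$, and likewise for each $U^f$.

Replace $p^f$ by $n+\tau(p^f-n)$. Its temptations become $\tau^2r(p^f)\le\delta(\tau^2U^f+\tau w)$. By convexity, the value of $h_f$ becomes at most $\tau h_f(p^f)\le-(1-\delta)\tau w_f$. Hence $\tau^2V$ is feasible in the lower program. □

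### 5.3. Complexity

**A Conic Bounding Algorithm.**

*Step 0.* Compute $n$ and $q^\circ$, and choose $T$ with $s_T\le\epsilon/8$.

*Step 1.* Maximize $\Phi$ over the lower system (9), or solve the lower program (11), to relative accuracy $\epsilon/2$.

*Step 2.* Recover the quantities by (5) and (10).

**Theorem 5.** *Let all data be rational, let (A1) and (A2) hold, and let $\epsilon\in(0,1)$. Each of the following can be computed in time polynomial in the input length, $\log(1/\epsilon)$ and $1/(1-\delta)$.*

(a) *For given $w\ge0$, a rational, eventually constant, $w$-sustainable path whose objective value is at least $(1-\epsilon)\max_{\mathcal E(w)}\Phi$.*

(b) *With common intercepts and money burning, a pure subgame perfect equilibrium, described by $F+1$ rational eventually constant paths, whose objective value is at least $(1-\epsilon)\Phi^*$.*

*Proof.* Below, "poly" denotes polynomials in the three stated quantities. The vector $n$ solves the nonsingular linear system $q=z(q)$. Thus $n$, $q^\circ$ and $W^\pm$ have polynomial length, and

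$$T=O\big(D^2(1-\delta)^{-1}\log(8s_0/\epsilon)\big)$$

is polynomial. By Theorems 3 and 4, it remains to implement Steps 1 and 2.

We use the following consequence of the ellipsoid method [9, Section 4.3]. Suppose that a convex body has a polynomial-time membership test, contains a known ball of radius $2^{-\rm poly}$, and lies in a ball of radius $2^{\rm poly}$. Then a linear function can be maximized over it in polynomial time, with errors in feasibility and value at most any prescribed $2^{-\rm poly}$.

For the bargaining objective, we maximize a new variable $\varphi\ge0$ subject to $V\ge0$ and $\varphi^F\le\prod_fV_f$. Membership of a rational point can be tested exactly. The constraints bound all variables by $2^{\rm poly}$ once we add the harmless restriction $V\ge-2^{\rm poly}$.

For an interior point, take every $\xi^t$ to be $1-\sigma^2$ times the lift of $q^\circ$, and every gain variable to be $(1-\sigma)W^-$. Take $\varphi=\sigma$ if it is present. In (11), take also $w_f=-\sigma$ and $p^f=(1-\sigma^2)n$. By (7), for a sufficiently small $\sigma=2^{-\rm poly}$, all inequalities hold with slack $2^{-\rm poly}$ throughout a ball of radius $2^{-\rm poly}$ around this point.

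Apply the ellipsoid method, and mix its output with this point, giving the latter weight $\epsilon/4$. If the prescribed error is small enough, the result is feasible with slack $2^{-\rm poly}$. Its relative loss is at most $\epsilon/2$, because the optimum is at least $\Phi(W^-)\ge2^{-\rm poly}$.

The only irrational numbers in (5) are the factors $\eta$. The functions $g$ and $r$ are $2^{\rm poly}$-Lipschitz on $X$. Rounding each $\eta$ within $[0,1]$ to polynomially many digits therefore preserves (6) exactly. The amounts burned in (b) are computed from the rounded paths. □

## 6. Optimal paths in a duopoly

One might hope to replace the horizon $T$ by a steady state to which optimal paths converge. This fails already for one market and two firms with $\alpha-c=\beta={\rm CAP}=1$, $\gamma=0$ and no money burning.

**Theorem 6.** *In this duopoly, suppose that constant equal sharing of the monopoly output is not a pure subgame perfect outcome, as is the case for $\delta<1/9$. Then, for all but countably many ratios $\lambda_1/\lambda_2$ of positive weights, no path that maximizes $\lambda^TW^0$ among pure subgame perfect outcomes converges.*

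*Proof.* Let $w=w^*$, and let $v=1/9-(1-\delta)w_f\in[0,1/9]$ be the lowest average equilibrium profit. With $j$ the rival of $f$, use $e$ as coordinates:

$$z_f=\frac{1+e_f-2e_j}3,\qquad q_f=z_f+e_f,\qquad m=z_f-e_f=\frac{1-2e_1-2e_2}3 .$$

A constant path with $m\ge0$ is sustainable exactly when $e_f^2\le\delta(z_f^2-v)$ for both firms. Let $\varepsilon$ be the positive root of

$$\varepsilon^2=\delta\big((1+\varepsilon)^2/9-v\big).$$

Equal sharing of the monopoly output has $e_f=-1/8$. The hypothesis therefore means that $\varepsilon<1/8$, which holds if $\delta<1/9$. Let $q^{\rm S}$ be the vector with $e=(-\varepsilon,-\varepsilon)$, and put $z^{\rm S}=(1+\varepsilon)/3<3/8$.

Following [1], play $e=(\varepsilon,\varepsilon)$ once and then $q^{\rm S}$ forever. This path satisfies (6) with equality, so its gain is $h_f(q^0)-\delta w_f$. That gain is at least $-w_f$, whence $v\le(1-\varepsilon)^2/9$. It follows that

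$$\varepsilon\ge4\delta/9>\delta z^{\rm S}.\tag{12}$$

*Step 1: optimal paths are interior.* Their margins are positive by Proposition 1(c). Let $\chi=\min(1/8,\ \sup_t\|e^t\|_2/\sqrt2)$. At every date, the total profit $m(1-m)$ is at most $2((1+\chi)^2/9-\chi^2)$. Summing (6) over the firms gives $\chi^2\le\delta((1+\chi)^2/9-v)$, so $\chi\le\varepsilon$. Thus $\|e^t\|_2\le\sqrt2\,\varepsilon$, which implies $0<m<1/2$, $0<q_f<1$ and $z_f>0$.

*Step 2: multipliers.* The first period and continuation gain of an optimal path solve the convex problem

$$\max\{\lambda^T(u+\delta W):\ (u,\rho)\in S,\ W\in\mathcal E(w),\ \rho\le\delta(W+w)\}.$$

It has the Slater point $(0,0,W^-)$. So there is a complementary multiplier $\mu\ge0$ such that $q^0$ maximizes $\lambda^Tg-\mu^Tr$ on $X$ and the continuation is optimal for $\lambda+\mu$.

Iterating, as in [16], gives weights $\lambda^{t+1}=\lambda^t+\mu^t$. With $a_f^t\equiv\lambda_f^tz_f^t$, the first-order conditions read

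$$3\lambda_f^{t+1}e_f^t=a_f^t-2a_j^t .\tag{13}$$

The argument applies to any nonzero $\lambda\ge0$ and any optimal path obeying the bounds of Step 1. Moreover $\mu^t\ne0$, since an interior stationary point of $m\,(\lambda^t)^Tq$ with $m>0$ has $m=1/2$.

*Step 3: the only possible limit is $q^{\rm S}$.* Suppose that an optimal path converges. The constant path at its limit is sustainable, and it is optimal for any limit point of $\lambda^t/\|\lambda^t\|$. Apply Step 2 to this constant path.

If one firm's constraint were slack, its weight would be constant. By (13) the other weight would be constant too, contradicting $\mu^t\ne0$. So $e_f^2=\delta(z_f^2-v)$ for both firms. Summing (13) shows that some $e_f$ is negative, say $e_2$.

Suppose that $e_1\ge0$. Then $z_1>z_2$, and hence $e_1/z_1\ge|e_2|/z_2>0$. Equations (13) become

$$3\frac{e_1}{z_1}a_1^{t+1}=a_1^t-2a_2^t,\qquad 3\frac{|e_2|}{z_2}a_2^{t+1}=2a_1^t-a_2^t .$$

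They give $a_2^{t+1}>a_1^{t+1}$ and then $a_1^{t+2}<0$, which is impossible.

So $e_1$ and $e_2$ are both negative roots of $e^2=\delta((m+e)^2-v)$. The roots of this quadratic have a positive sum, so $e_1=e_2$, and the limit is $q^{\rm S}$.

*Step 4: the limit is reached in finite time.* Return to the convergent path, and let $\zeta_t=(a_1^t-a_2^t)/(a_1^t+a_2^t)$. By (13), $\zeta_{t+1}=-3\zeta_t+o(1)$. Since $|\zeta_t|\le1$, this forces $\zeta_t\to0$. Hence $\lambda_f^{t+1}/\lambda_f^t\to z^{\rm S}/(3\varepsilon)>1$, and both constraints bind at all large dates. Binding constraints at $t$ and $t+1$ give

$$e_f^t=-\sqrt{\delta\big((z_f^{t+1})^2-v\big)} .$$

At $z^{\rm S}$, the derivative of the right side has modulus $\delta z^{\rm S}/\varepsilon<1$, by (12). The map $e\mapsto z$ is nonexpansive in the maximum norm. Thus the backward map $e^{t+1}\mapsto e^t$ is a contraction near its fixed point, and convergence forces $q^t=q^{\rm S}$ for all large $t$. Then $\zeta_{t+1}=-3\zeta_t$ exactly, so $\lambda_1^t=\lambda_2^t$ for all large $t$.

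*Step 5: counting.* Given $(\lambda^{t+1},W^{t+1})$, there are only finitely many possibilities for $(\lambda^t,W^t)$. Indeed, at least one constraint binds at $t$, and a binding constraint fixes $e_f^t$ up to sign. If the constraint of $j$ is slack, then $\lambda_j^t=\lambda_j^{t+1}$, and (13) gives $\lambda_j^{t+1}q_j^t=-2\lambda_f^{t+1}e_f^t$, which fixes $e_j^t$. In either case $e^t$ determines $W^t$ and, through (13), $\lambda^t$.

By Step 4, after rescaling the weights, a convergent optimal path reaches the pair $\big((1,1),\,g(q^{\rm S})/(1-\delta)\big)$ in finite time. Only countably many initial ratios can lead to that pair. □

## 7. Conclusion

With affine demands, separable quadratic costs, ample capacities and overlapping marginal costs, the nonconvexity of collusion can be removed by a change of variables and an exact relaxation. This solves problem (1) globally for that class. It also gives convergent convex bounds for the problem over all paths with prescribed punishments. Computing the punishments as well required common intercepts and money burning. Without these two assumptions the set $\mathcal E(w^*)$ is still convex, but we have not shown how to compute $w^*$ efficiently.
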